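# A short proof of the mean error dynamics of random reshuffling for least squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lok, Sonthalia and Rebrova found an exact formula for the mean iterate of mini-batch gradient descent with random reshuffling for least squares. It is expressed through modified features $\widetilde X$ and the cross-covariance $Z=\frac1n\widetilde X^\top X$, and it holds for every step size $\alpha\ge0$ at which $\mathrm{Range}(\widetilde X^\top)\subseteq\mathrm{Range}(Z)$. We prove their theorem in a few lines under the same hypothesis. We measure the iterates of an epoch from the point where that epoch starts. The resulting recursion has zero initial value, and its averaged solution is, up to reversing the order of the mini-batches, the definition of $\widetilde X$. No product is expanded, no identity between matrix products is needed, and the formula is obtained without the symmetry of $Z$. We also find the extra term that appears when the range condition fails, and show that the condition holds whenever $\alpha>0$ and each mini-batch covariance has norm below $2/\alpha$.

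## 1 Introduction

Under random reshuffling, gradient descent visits every mini-batch once per epoch, in a freshly drawn order. The steps of an epoch are therefore dependent, and they cannot be averaged one at a time. Nevertheless, Lok, Sonthalia and Rebrova [LSR25, Theorem 3.3] showed that for least squares, under a range condition, the mean iterate obeys a formula of the same shape as that of full-batch gradient descent. A cross-covariance matrix $Z$ takes the place of the sample covariance.

The main technical part of their proof develops algebraic identities between $Z$ and products of the mini-batch iteration matrices. They also prove that $Z$ is symmetric by following individual words in the mini-batch covariances through cyclic shifts of sub-permutations. This paper shows that neither computation is necessary.

The reason is the choice of origin. Measured from the true parameter, the outcome of an epoch has two parts, one carrying the previous error and one carrying the noise, and the two must then be related to each other. Measured from the starting point of the epoch, it has only one part.

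**Contributions.**

- **A short proof of the training dynamics.** We show directly that an epoch is, on average, a single step along $\widetilde X^\top(y-X\beta)$ (Lemma 3.1). Subtracting a fixed point gives the theorem of [LSR25] under its original range condition, with no other restriction on the data, the number of mini-batches or the step size $\alpha\geq0$ (Theorem 3.4). The symmetry of $Z$ is a by-product (Lemma 3.2). These proofs use no outside results.

- **The role of the range condition.** Without the condition, the formula acquires one term that is linear in the number of epochs (Proposition 3.5). If $\alpha>0$ and all mini-batch covariances have norm below $2/\alpha$, then the condition holds and the mean iterate converges (Proposition 3.6).

- **Generalization error.** Under the range condition, the risk follows by taking a second moment (Theorem 3.7). We point out a cross term that must be kept when the bias is split into frozen and learnable parts.

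### 1.1 Related works

**Mean dynamics of random reshuffling.** The model, the matrices $\widetilde X$ and $Z$, and the statements of Lemma 3.2 and Theorem 3.4 are due to [LSR25], whose arXiv numbering we follow. Theorem 3.4 is Theorem 1 of their poster. The one-epoch recursion also appears in [LSR25, Remark 3.6], as a consequence of their theorem. Here it is proved first, and without the range condition. We know of no other published proof of the theorem.

**Kaczmarz sweeps.** For a fixed order of updates, the analogue of Lemma 3.1 is classical. Tanabe [Tan71] writes a Kaczmarz sweep for $Ax=b$ as $x\mapsto Qx+Rb$, where the columns of $R$ are rows of $A$ multiplied by partial products of projections, and he shows that $Q+RA=I$. See [Kan22] for a recent treatment, and [BE79, EN09] for descriptions of a sweep through triangular matrices. Li and Hiratani [LH26] give a triangular formula for one pass of online kernel regression.

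One could adapt Tanabe's route to the present problem by computing both matrices, verifying the identity by telescoping, and averaging. Our argument omits the first matrix and the identity, and computes only the analogue of $R$. The contraction argument behind Proposition 3.6 is the standard one for products of projections, as in [Tan71] and [HX24, Lemma 3.1].

**Convergence rates and matrix inequalities.** Comparing the inner iterates with the start of the epoch is a familiar device in convergence analyses of reshuffling, such as [GOP21, MKR20]. There the displacement is estimated, whereas for least squares it can be solved for exactly. The average of a matrix product over all orders, and its symmetry, are also familiar from work comparing sampling with and without replacement [YSJ21, Liu26]. Our contribution is to combine these simple devices into a direct proof of the theorem of [LSR25].

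## 2 Model

Let $y=X\beta_*+\eta$, with $X\in\mathbb R^{n\times p}$, $\beta_*\in\mathbb R^p$ and $\eta\in\mathbb R^n$. Fix a partition of the rows into $B\ge1$ mini-batches $X_1,\dots,X_B$ of size $n/B$. For a vector $r\in\mathbb R^n$, we write $r_b$ for its block in mini-batch $b$. Given a step size $\alpha\ge0$, put

$$
W:=\frac1nX^\top X,\qquad W_b:=\frac BnX_b^\top X_b,\qquad A_b:=I-\alpha W_b,\qquad h:=\frac{B\alpha}{n}.
$$

Each $A_b$ is symmetric. An *epoch* started at $\beta^{(0)}$ draws a uniform permutation $\tau\in S_B$, independently of everything before it, and computes

$$
\beta^{(j)}=\beta^{(j-1)}+hX_{\tau(j)}^\top\big(y_{\tau(j)}-X_{\tau(j)}\beta^{(j-1)}\big),\qquad j=1,\dots,B. \tag{2.1}
$$

The first epoch starts at a fixed $\beta_0\in\mathbb R^p$, and each later one starts where its predecessor ended. The *mean iterate* $\bar\beta_k$ is the expected output of the $k$th epoch, with $\bar\beta_0=\beta_0$. Except in Section 3.2 and its proof, $X$ and $\eta$ are arbitrary and fixed, and expectations are over the permutations only. We write $\dagger$ for the Moore–Penrose pseudoinverse and $\|\cdot\|$ for the Euclidean and spectral norms.

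**Outline.** Section 3 computes the mean of one epoch, and Section 3.1 deduces the main theorem. Those proofs are given in full where the statements appear. The range condition is examined in Section 3.1.1 and the risk in Section 3.2. The proofs of these supplementary results are in Appendix A.

## 3 Analysis of mini-batch gradient descent with random reshuffling

Following [LSR25], define

$$
\Pi_b:=\mathbb E_\tau\big[A_{\tau(m-1)}\cdots A_{\tau(1)}\big],\qquad\text{where } m=\tau^{-1}(b), \tag{3.1}
$$

with the empty product equal to $I$. Stack the *modified mini-batches* $\widetilde X_b:=X_b\Pi_b$ into $\widetilde X\in\mathbb R^{n\times p}$, and set

$$
Z:=\frac1n\widetilde X^\top X .
$$

Reversing the part of $\tau$ that precedes $b$ shows that $\Pi_b^\top=\Pi_b$. So $Z$ also equals $\frac1n\sum_b\Pi_bX_b^\top X_b$, although we will not need this form.

**Lemma 3.1 (One epoch).** *For every $y\in\mathbb R^n$, an epoch started at $\beta\in\mathbb R^p$ satisfies*

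$$
\mathbb E_\tau\big[\beta^{(B)}\big]=\beta+h\widetilde X^\top(y-X\beta).
$$

*Proof.* Let $r:=y-X\beta$, which does not depend on $\tau$. By (2.1), the displacement $d_j:=\beta^{(j)}-\beta$ satisfies

$$
d_0=0,\qquad d_j=A_{\tau(j)}d_{j-1}+hX_{\tau(j)}^\top r_{\tau(j)}.
$$

Hence, writing $m=\tau^{-1}(b)$ in the $b$th summand,

$$
d_B=h\sum_{b=1}^B A_{\tau(B)}\cdots A_{\tau(m+1)}\,X_b^\top r_b .
$$

Reversing the list $\tau$ preserves its distribution and turns the product in the $b$th summand into $A_{\tau(1)}\cdots A_{\tau(m-1)}$, whose mean is $\Pi_b^\top$ by (3.1). Therefore $\mathbb E_\tau[d_B]=h\sum_b\Pi_b^\top X_b^\top r_b=h\widetilde X^\top r$. ∎

The structural properties of $Z$ in [LSR25, Lemma 3.1] now come at almost no cost. In Theorem 3.4 they serve only to identify the row space of $Z$ with its column space.

**Lemma 3.2.** *The matrix $Z$ is symmetric, and $\mathrm{Range}(Z)\subseteq\mathrm{Range}(\widetilde X^\top)\subseteq\mathrm{Range}(X^\top)$.*

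*Proof.* With $y=0$, an epoch maps $\beta$ to $A_{\tau(B)}\cdots A_{\tau(1)}\beta$, so Lemma 3.1 gives

$$
I-B\alpha Z=\mathbb E_\tau\big[A_{\tau(B)}\cdots A_{\tau(1)}\big]. \tag{3.2}
$$

Transposing the right side merely reverses $\tau$. Thus $Z$ is symmetric if $\alpha>0$, and $Z=W$ if $\alpha=0$.

The first inclusion holds by the definition of $Z$. For the second, if $Xv=0$ then every $A_b$ fixes $v$, hence so does every $\Pi_b$, and $\widetilde Xv=0$. Now take orthogonal complements. ∎

**Example 3.3 (Two mini-batches).** For $B=2$, the displacement $d_2$ is $h(A_2X_1^\top r_1+X_2^\top r_2)$ or $h(X_1^\top r_1+A_1X_2^\top r_2)$, according to the order. Averaging exhibits the matrices $\Pi_1=\frac12(I+A_2)$ and $\Pi_2=\frac12(I+A_1)$.

### 3.1 Training error dynamics

Let $P_Z:=Z^\dagger Z$ and $P_{Z,0}:=I-P_Z$. These are the orthogonal projectors onto the row space and the nullspace of $Z$. By Lemma 3.2, the row space is also $\mathrm{Range}(Z)$.

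**Theorem 3.4** ([LSR25, Theorem 3.3])**.** *Let $\alpha\ge0$ and $\beta_0\in\mathbb R^p$, and suppose that*

$$
\mathrm{Range}(\widetilde X^\top)\subseteq\mathrm{Range}(\widetilde X^\top X). \tag{3.3}
$$

*Then for every $k\ge0$,*

$$
\bar\beta_k-\beta_*=(I-B\alpha Z)^k(\beta_0-\beta_*)+\frac1n\big[I-(I-B\alpha Z)^k\big]Z^\dagger\widetilde X^\top\eta , \tag{3.4}
$$

*and the first term splits as*

$$
(I-B\alpha Z)^k(\beta_0-\beta_*)=P_{Z,0}(\beta_0-\beta_*)+(I-B\alpha Z)^kP_Z(\beta_0-\beta_*). \tag{3.5}
$$

*Proof.* Put $e_k:=\bar\beta_k-\beta_*$ and $M:=I-B\alpha Z$. The permutation of each epoch is independent of its starting point, and the map in Lemma 3.1 is affine in $\beta$. So $\bar\beta_k=\bar\beta_{k-1}+h\widetilde X^\top(y-X\bar\beta_{k-1})$, that is,

$$
e_k=Me_{k-1}+h\widetilde X^\top\eta . \tag{3.6}
$$

By (3.3), the vector $\theta:=\frac1nZ^\dagger\widetilde X^\top\eta$ satisfies $Z\theta=\frac1n\widetilde X^\top\eta$, so it is a fixed point of (3.6). Hence $e_k-\theta=M^k(e_0-\theta)$, which is (3.4). Finally, $ZP_{Z,0}=0$ gives $M^kP_{Z,0}=P_{Z,0}$, which is (3.5). ∎

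This completes the proof of the main theorem. The rest of the paper records further consequences of (3.2) and (3.6).

#### 3.1.1 The range condition

Hypothesis (3.3) is stated in [LSR25] but left out of the poster's abbreviated statement. We used it only to produce a fixed point. The next result describes what happens without it.

**Proposition 3.5.** *For all data and all $\alpha\ge0$, formula (3.4) holds after adding*

$$
\frac{kB\alpha}{n}\,P_{Z,0}\widetilde X^\top\eta
$$

*to its right side. In particular, for fixed $\alpha>0$ and $k\ge1$, formula (3.4) holds for every $\eta$ if and only if (3.3) holds.*

The extra term can be nonzero. Take $n=B=2$, $p=1$, $X=(1,2)^\top$ and $\alpha=\frac54$. Example 3.3 gives $\widetilde X=(-\frac32,\frac34)^\top$, so $Z=0$ and

$$
\bar\beta_k=\beta_0+\tfrac{15}{16}\,k\,(\eta_2-2\eta_1),
$$

whereas (3.4) would give $\bar\beta_k=\beta_0$. This cannot happen when each individual step is stable.

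**Proposition 3.6.** *Suppose that $\alpha>0$ and $\alpha\|W_b\|<2$ for all $b$, which is the case if $0<B\alpha\|W\|<2$. Then*

$$
\mathrm{Range}(Z)=\mathrm{Range}(\widetilde X^\top)=\mathrm{Range}(X^\top),\qquad\|(I-B\alpha Z)P_Z\|<1 .
$$

*In particular, (3.3) holds and $\bar\beta_k\to P_{Z,0}\beta_0+(\widetilde X^\top X)^\dagger\widetilde X^\top y$.*

Thus, if full-batch gradient descent is stable at step size $B\alpha$, in the sense that $0<B\alpha\|W\|<2$, then the mean iterate with $B$ mini-batches converges at step size $\alpha$. The case $B=2$ is [LSR25, Proposition 3.8], and the form of the limit is that of [LSR25, Corollary 3.5]. Both propositions are proved in Appendix A.

### 3.2 Generalization error dynamics

Now let the samples $(x_i,\eta_i)$ be i.i.d., with $\mathbb E[x_ix_i^\top]=\Sigma$, $\mathbb E[\eta_i\mid x_i]=0$ and $\mathbb E[\eta_i^2\mid x_i]=\sigma^2$. Write $\|v\|_\Sigma^2:=v^\top\Sigma v$, and define the risk $R_X(\beta):=\mathbb E_\eta\big[\|\beta-\beta_*\|_\Sigma^2\mid X\big]$.

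**Theorem 3.7.** *In this setting, assume (3.3) and let $M=I-B\alpha Z$. For every $k\ge0$,*

$$
R_X(\bar\beta_k)=\|M^k(\beta_0-\beta_*)\|_\Sigma^2+\frac{\sigma^2}{n}\operatorname{Tr}\Big((I-M^k)\Sigma(I-M^k)\,Z^\dagger\big(\tfrac1n\widetilde X^\top\widetilde X\big)Z^\dagger\Big).
$$

The proof is in Appendix A.3. This is the risk formula of [LSR25], with the bias left unsplit.

**Remark 3.8 (Splitting the bias).** Let $u:=P_{Z,0}(\beta_0-\beta_*)$ and $v_k:=M^kP_Z(\beta_0-\beta_*)$. By (3.5), the bias equals

$$
\|u\|_\Sigma^2+\|v_k\|_\Sigma^2+2u^\top\Sigma v_k .
$$

Theorem 2 of the poster displays only the first two of these terms. The third vanishes if $P_{Z,0}\Sigma P_Z=0$, for instance when $\Sigma$ is isotropic or $Z$ is invertible, but it is needed in general.

For an example, let $n=B=1$, let $x_1$ be uniform on $\{(1,0)^\top,(1,1)^\top\}$, and condition on $X=(1,0)$. For $\beta_0-\beta_*=(1,1)^\top$ and $k=0$, the risk is $\frac52$, while the first two terms sum to $\frac32$. This does not affect Theorem 3.4.

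## 4 Conclusion

The modified features of [LSR25] are the averaged coefficients with which the residual at the start of an epoch enters the displacement over that epoch. Read in this way, they give the mean update immediately, and under the range condition the error formula follows by subtracting a fixed point. The argument concerns the mean iterate only, and does not describe the fluctuations caused by the random permutations.

## Appendix A Proofs of the supplementary results

We keep the notation $e_k$, $M$ and $\theta$ from the proof of Theorem 3.4. Note that (3.6) was derived without (3.3).

### A.1 Proof of Proposition 3.5

Let $\xi:=P_{Z,0}\widetilde X^\top\eta$, so that $M\xi=\xi$. Since $Z$ is symmetric, $ZZ^\dagger=P_Z$, and therefore $h\widetilde X^\top\eta=(I-M)\theta+h\xi$. Then (3.6) reads

$$
e_k-\theta-kh\xi=M\big(e_{k-1}-\theta-(k-1)h\xi\big).
$$

Iterating gives $e_k=M^ke_0+(I-M^k)\theta+kh\xi$, as claimed. If $kh>0$, the last term vanishes for all $\eta$ exactly when $P_{Z,0}\widetilde X^\top=0$, which is (3.3). ∎

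### A.2 Proof of Proposition 3.6

Since $\sum_bW_b=BW$ and each $W_b$ is positive semidefinite, $\|W_b\|\le B\|W\|$. This shows that $B\alpha\|W\|<2$ is sufficient for $\alpha\|W_b\|<2$.

Under the hypothesis, the eigenvalues of $A_b$ lie in $(-1,1]$, and its fixed space is $\mathrm{Null}(X_b)$. As $A_b$ is symmetric, it fixes a vector $v$ if $X_bv=0$ and strictly shortens it otherwise.

Suppose that $Xv\ne0$, and apply the matrices $A_b$ to $v$ in any order. The vector is unchanged until the first mini-batch with $X_bv\neq0$. It is strictly shortened there, and is never lengthened afterwards. Averaging with (3.2) gives

$$
\|Mv\|<\|v\|\qquad\text{whenever }Xv\neq0. \tag{A.1}
$$

In particular, $\mathrm{Null}(Z)\subseteq\mathrm{Null}(X)$. Taking orthogonal complements gives $\mathrm{Range}(X^\top)\subseteq\mathrm{Range}(Z)$, so both inclusions in Lemma 3.2 are equalities.

Every nonzero $v\in\mathrm{Range}(Z)=\mathrm{Range}(X^\top)$ has $Xv\ne0$. Hence (A.1) and compactness of the unit sphere give $\|MP_Z\|<1$. Since $M$ commutes with $P_Z$, it follows that $M^k\to P_{Z,0}$. Finally, (3.4) and $P_{Z,0}Z^\dagger=0$ yield

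$$
\bar\beta_k\to P_{Z,0}\beta_0+P_Z\beta_*+\tfrac1nZ^\dagger\widetilde X^\top\eta=P_{Z,0}\beta_0+(\widetilde X^\top X)^\dagger\widetilde X^\top y .
$$

∎

### A.3 Proof of Theorem 3.7

By (3.4), $e_k=M^ke_0+G\eta$, where $G:=\frac1n(I-M^k)Z^\dagger\widetilde X^\top$. Both $M$ and $G$ are determined by $X$, and the assumptions on the samples give $\mathbb E[\eta\mid X]=0$ and $\mathbb E[\eta\eta^\top\mid X]=\sigma^2I$. Therefore

$$
R_X(\bar\beta_k)=\|M^ke_0\|_\Sigma^2+\sigma^2\operatorname{Tr}(\Sigma GG^\top).
$$

Substituting $G$, and using the symmetry of $Z$ and the cyclicity of the trace, gives the stated formula. ∎
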